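# A Greedy Approximation Scheme for Multi-Product Pricing with a Price Ladder

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who knows the budgets of $m$ consumers for $n$ products wants revenue-maximizing prices that follow a prescribed order, called a price ladder. Aggarwal, Feder, Motwani, and Zhu gave a PTAS for the case where each consumer buys the most expensive product she can afford. Their proof solves a relaxed problem by a multi-dimensional dynamic program. We give a simpler proof: guess how many consumers pay at least each price, and lower the price as soon as the guess is met. Discarding redundant guesses reduces the running time to $nm\,\mathrm{polylog}\,m$ for every fixed accuracy. The same argument gives a PTAS for the price-ladder problem in which products have limited copies and are allocated offline.

## 1 Introduction

A company that records what individual customers are willing to spend can set its prices directly from those records, without fitting a demand function. This is the non-parametric approach to pricing of Rusmevichientong, Van Roy, and Glynn [9].

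There are $n$ products and $m$ consumers, and consumer $j$ has a budget $b_{ij}\ge 0$ for product $i$. The company chooses prices subject to the *Price-Ladder* constraint $P_1\ge\cdots\ge P_n\ge0$. Consumer $j$ can *afford* product $i$ if $P_i\le b_{ij}$. She buys at most one product, and the goal is to maximize the total payment. We consider three models.

1. In *Max-Buying*, each consumer buys the first product on the ladder that she can afford, if there is one. This is a most expensive affordable product.

2. In *Rank-Buying*, each consumer has a strict ranking of the products and buys her favorite affordable one. As in [1], budgets are assumed to be *consistent*: a preferred product never has a smaller budget.

3. In Max-Buying with *Limited-Copies*, product $i$ can be sold only $N_i$ times. We treat the offline version, in which the company also chooses the allocation.

The main theorem of Aggarwal, Feder, Motwani, and Zhu [1, Theorem 1] is a PTAS for the first model, and hence for the second. For each fixed integer $k\ge1$, it achieves the factor $(k+1)^{1/k}(1+1/k)$ in time $O(n^{k+2}m^2)$ and space $O(n^{k+1}m)$. The proof lets a consumer buy several products at well-separated prices and bounds the resulting overcount. It then solves this relaxed problem by a recurrence over $k$-tuples of ladder positions. We know of no other proof.

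Briest and Krysta [4] later showed that the problem is strongly NP-hard. For Limited-Copies, Fernandes and Schouery [6] improved the factor 4 of [1] to $2+\varepsilon$ and asked whether a PTAS exists.

We replace both the relaxation and the recurrence by a one-line greedy rule. Its analysis is a short induction, based on the fact that an affordable product remains affordable when its price is lowered. Trying all inputs to the rule already gives a PTAS, and one pruning step gives better time and space bounds than those above. In the following summary, every model has a price ladder and $k$ is fixed.

| Model | Earlier results | This paper |
|---|---|---|
| Max-Buying, or Rank-Buying with consistent budgets | $(k+1)^{1/k}(1+1/k)$ in time $O(n^{k+2}m^2)$ [1] | $1+1/k$ in time $nm\,\mathrm{polylog}\,m$ |
| Max-Buying with Limited-Copies, offline | $4$ [1], $2+\varepsilon$ [6] | PTAS |

Theorem 1 of [1] also states a second pair of bounds that omit $m$. We obtain these as well, under the conventions they require, at the end of Section 2.

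The closest earlier idea is in Appendix A of [1]. It also guesses numbers of buyers and then assigns prices greedily, but takes super-polynomial time. It counts the buyers at each exact price, splits products into single-consumer copies, and uses an exchange argument. We count the buyers at each price *or higher*, which makes the splitting and the exchanges unnecessary.

Our other tools are standard. The geometric price levels and Lemma 1 come from [1], and the way we enumerate guesses is that of Chekuri and Khanna [5]. The pruning combines the dominance rule for knapsack [8] with the shifting technique [2, 7]. Blocks of price levels also appear in [6].

Section 2 proves the main theorem, Section 3 treats limited copies, and Section 4 lists open problems. Time counts arithmetic operations, space excludes the input, and constants in $O(\cdot)$ may depend on the fixed accuracy.

## 2 Max-Buying and Rank-Buying with a Price Ladder

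We begin by reproving the reduction from [1], which lets us restrict attention to Max-Buying.

**Lemma 1** *A Rank-Buying instance with consistent budgets can be turned, in time $O(nm)$, into a Max-Buying instance in which every price ladder has the same revenue.*

**Proof:** Call product $i$ *dominated* for a consumer if she prefers some product $i'>i$. Whenever she can afford $i$ she can also afford $i'$, so she never buys $i$. She ranks the undominated products in ladder order, and therefore buys the first of them that she can afford. Max-Buying produces the same payment once her budgets for dominated products are set to zero. One backward scan per consumer finds these products. $\square$

### 2.1 A Greedy Algorithm for Max-Buying

We may assume that $m\ge2$ and $\mathcal B=\max_{i,j}b_{ij}>0$. The optimal revenue satisfies $\mathcal B\le OPT\le m\mathcal B$, where the lower bound comes from pricing everything at $\mathcal B$. Fix $\varepsilon$ such that $1/\varepsilon\ge5$ is an integer, and put

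$$L=\lceil \varepsilon^{-1}\ln(m/\varepsilon)\rceil,\qquad p_t=(1-\varepsilon)^{t-1}\mathcal B,\qquad w_t=p_t-p_{t+1}=\varepsilon p_t .$$

A *run* prices the products in ladder order, in steps $t=1,\dots,L$. Each step is given a real *quota* $q_t\ge0$.

> **Step $t$.** While fewer than $q_t$ consumers can afford at least one of the products priced so far, give the next product the price $p_t$.

The run *fails* if it needs another product and none is left. A run that completes step $L$ gives the price $p_L$ to all remaining products, and so produces a ladder. The *length* of a run is the number of products it has priced so far. Its *score* is the sum of $w_tq_t$ over the steps it has made.

For the analysis, fix an optimal ladder $P^*$. For $1\le t\le L$, let $x_t$ be the number of products that $P^*$ prices at $p_t$ or more. Let $d_t$ be the number of consumers who buy one of these products under $P^*$. Set $x_0=d_0=0$ and $V=\sum_{t=1}^L w_td_t$.

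**Lemma 2** *A completed run earns at least its score. Moreover, $(1-2\varepsilon)OPT\le V\le OPT$.*

**Proof:** Every payment $y\in[0,\mathcal B]$ satisfies

$$(1-\varepsilon)y-p_{L+1}\;\le\sum_{t\le L:\;p_t\le y}w_t\;\le\;y .$$

Indeed, if $y<p_L$, the sum is empty and the left side is negative. Otherwise the sum telescopes to $p_u-p_{L+1}$, where $p_u$ is the largest level not exceeding $y$, and $p_u\ge(1-\varepsilon)y$.

Add these inequalities over all consumers. The term $w_t$ is counted once for each consumer who pays at least $p_t$. There are at least $q_t$ such consumers in a completed run, and exactly $d_t$ under $P^*$. Both claims follow, since $mp_{L+1}\le\varepsilon\mathcal B\le\varepsilon\,OPT$. $\square$

The key fact is that, with modest quotas, a run lowers its price no later than $P^*$ does. The PTAS needs only the case $a=0$, in which the run has not yet started.

**Lemma 3** *Let $0\le a<L$, and suppose a run has length at most $x_a$ after step $a$. Continue it through steps $t=a+1,a+2,\dots$ with quotas $q_t\le d_t-d_a$. Then none of these steps fails, and the length after step $t$ is at most $x_t$.*

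**Proof:** We use induction on $t$. Step $t$ begins at length at most $x_{t-1}\le x_t$, so it suffices to show that its quota is met if the length ever equals $x_t$.

Suppose it does, and consider a product $i$ with $x_a<i\le x_t$. Then $x_{u-1}<i\le x_u$ for some $u$ with $a<u\le t$. The length before step $u$ was at most $x_{u-1}$, so $i$ was priced in step $u$ or later. Its price is therefore at most $p_u\le P_i^*$.

Hence the $d_t-d_a$ consumers who buy one of the products $x_a+1,\dots,x_t$ under $P^*$ can all still afford their purchases. This meets the quota. $\square$

It remains to guess the quotas. Let $M=2L/\varepsilon$. We try each *unit* $\delta=2^h\varepsilon\mathcal B/L$, for $h=0,\dots,\lfloor\log_2m\rfloor$. The choice $h=\lfloor\log_2(OPT/\mathcal B)\rfloor$ gives

$$OPT\le M\delta\qquad\text{and}\qquad L\delta\le\varepsilon\,OPT. \tag{1}$$

Call a sequence of quotas *admissible* if $q_t=z_t\delta/w_t$ for nonnegative integers $z_t$ whose sum is at most $M$. The algorithm makes a run for every unit and every admissible sequence, and returns a completed run of highest score.

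**Theorem 1** *Max-Buying with Price-Ladder has a PTAS. For fixed $\varepsilon$, the algorithm above takes polynomial time and earns at least $(1-3\varepsilon)OPT$.*

**Proof:** Each unit has $\binom{M+L}{L}\le2^{M+L}$ admissible sequences. This is polynomial in $m$, because $M+L=O(\log m)$.

Take a unit satisfying (1), and let $z_t=\lfloor w_td_t/\delta\rfloor$. These integers sum to at most $V/\delta\le M$, and they give quotas $q_t\le d_t$. By Lemma 3 the run completes. Its score is at least $V-L\delta\ge(1-3\varepsilon)OPT$, and by Lemma 2 the returned run earns at least this much. $\square$

### 2.2 Time and Space Bounds

Lemma 3 assumes nothing about the first $a$ steps of a run except its length. We can therefore occasionally discard a run in favor of a shorter one with the same score.

Let $K=1/\varepsilon^2$. For each unit $\delta$ and each offset $c\in\{1,\dots,K\}$, call a step $a\in\{1,\dots,L\}$ a *checkpoint* if $a\equiv c\pmod K$. Start from the empty run, and do the following for $t=1,\dots,L$:

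1. Extend each current run by step $t$, using every quota that keeps its sequence admissible. Drop the runs that fail.
2. If $t$ is a checkpoint, keep only one shortest run of each score.

Return a completed run of highest score over all $\delta$ and $c$.

**Theorem 2** *For fixed $\varepsilon$, this algorithm for Max-Buying with Price-Ladder earns at least $(1-4\varepsilon)OPT$ in time $O(nm\log^{K+3}m)$ and space $O(n+\log^{K+2}m)$. In particular, for each fixed $k\ge1$, the problem can be approximated within*

$$1+\tfrac1k\;\le\;(k+1)^{1/k}\left(1+\tfrac1k\right)$$

*in time $O(n^{k+2}m^2)$ and space $O(n^{k+1}m)$.*

**Proof:** Take a unit satisfying (1). For a given offset, let $a(t)$ be the last checkpoint strictly before $t$, or $0$ if there is none. Put

$$z_t=\lfloor w_t(d_t-d_{a(t)})/\delta\rfloor .$$

These integers are nonnegative and sum to at most $V/\delta\le M$. They give quotas $q_t\le d_t-d_{a(t)}$.

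We claim that after each step $t$, some current run has score $\delta(z_1+\dots+z_t)$ and length at most $x_t$. This holds for $t=0$. Lemma 3, applied with these quotas, carries the claim from $0$ or any checkpoint through to the next checkpoint, or to step $L$. Pruning preserves the claim, since it keeps a run of the same score and no greater length. Thus some completed run has score at least

$$V-L\delta-\sum_{t=1}^L w_td_{a(t)} .$$

Since $d_0=0$ and $\sum_{t>a}w_t\le p_a=w_a/\varepsilon$, we have

$$\sum_{t=1}^L w_td_{a(t)}\le\frac1\varepsilon\sum_{\text{checkpoints }a}w_ad_a .$$

Each step is a checkpoint for exactly one offset. So for some offset the right side is at most $V/(\varepsilon K)=\varepsilon V$. By Lemma 2 and (1), the returned run earns at least $(1-4\varepsilon)OPT$.

For the resource bounds, note that at most $M+1$ runs survive a checkpoint, and each step multiplies their number by at most $M+1$. There are therefore at most $(M+1)^{K+1}$ runs at any step, each stored as its score and its successive lengths. Over all units and offsets, the algorithm performs $O(\log^{K+3}m)$ extensions.

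One extension takes time $O(nm)$ and space $O(n)$. We tentatively price all remaining products at $p_t$, count the buyers of each product, and find the stopping point from the partial sums of these counts. This proves the first assertion. The second follows by taking $\varepsilon=1/(4k+4)$. $\square$

Theorem 1 of [1] also states time $O(n^{k+1}\log n)$ and space $O(n^k\log n)$, at the cost of a further factor $1+1/\mathrm{poly}(n)$. That time bound cannot hold for arbitrary $m$, because any budget left unread could dwarf all the others. Its derivation keeps $O(\log n)$ price levels, which presumes that $m$ is polynomial in $n$, and it omits the cost of counting consumers.

Under the same two conventions, our algorithm meets both bounds for every fixed $k\ge1$, without the further factor. It uses space $O(n)$ and performs $\mathrm{polylog}\,n$ extensions, each costing $O(n)$ apart from the counting. Even when counting is charged in full, Theorem 2 gives both bounds whenever $m\le n^{k-\gamma}$ for a constant $\gamma>0$.

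## 3 The Limited-Copies Model

Now let product $i$ have $N_i$ copies. We may assume $1\le N_i\le m$, so that $\mathcal B\le OPT\le m\mathcal B$ still holds. An *allocation* is a matching between consumers and copies that they can afford. As in [1, 6], the offline problem asks for a ladder and an allocation that maximize the total price of the matched copies.

Only the test in the greedy rule changes. Step $t$ now continues while the copies of the products priced so far admit no allocation of size at least $q_t$.

**Theorem 3** *Offline Max-Buying with Price-Ladder and Limited-Copies has a PTAS.*

**Proof:** Define $x_t$ and $d_t$ from an optimal ladder together with its optimal allocation. Lemma 3 keeps its proof, because the $d_t-d_a$ purchases exhibited there form an allocation.

For Lemma 2, a completed run needs a single allocation that, for every $t$, sells at least $q_t$ copies priced at $p_t$ or more. Start with the empty matching. For $t=1,\dots,L$, enlarge it along augmenting paths that use only copies priced in steps $1,\dots,t$, until no such path remains. A matching with no augmenting path is maximum [3], so at least $q_t$ of these copies are now matched. Later augmentations never unmatch a copy, so the final allocation has the required property.

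The rest of the proofs of Lemma 2 and Theorem 1 is unchanged. Each step takes at most $n+1$ maximum matching computations in a bipartite graph with at most $nm+m$ vertices. $\square$

## 4 Conclusion and Open Problems

Under a price ladder, near-optimal Max-Buying prices can be recovered greedily from rough counts of how many consumers pay at least each price. Only polynomially many such counts need to be tried, whether supply is unlimited or is limited and allocated offline.

The exponent of $\log m$ in Theorem 2 is quadratic in $1/\varepsilon$, so the gain in running time is asymptotic, and it would be useful to reduce this dependence. Our argument also does not address profit maximization with production costs, a question raised in [1]. In that setting the profit per sale need not decrease along the ladder.
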